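# Optimal Conversions for Alternating Direction Decomposition: Local Rates on Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A problem can be converted in many ways to the form required by the alternating direction method of multipliers (ADMM). This paper determines, up to a constant factor, the best local rate obtainable on polyhedral problems, near a strictly complementary solution with a unique multiplier. The comparison class consists of all linear splitting methods that have coefficients independent of the objective, have no spurious fixed points, and are nonexpansive in a fixed Euclidean norm even when the variables are vector-valued. For each such method there is one set of weights with the following property. On every such problem, ADMM applied to an explicit weighted conversion, with one tuned damping parameter, halves the error in at most a constant times as many parallel rounds of proximal evaluations. For nondegenerate linear programs with matrix $A$, the optimal worst-case number of rounds in this class has the order of the scaling-invariant condition number $\bar\chi^*(A)$. Conversions that add only linear constraints need order $\bar\chi^*(A)^2$. The results are applied to transportation problems and to epigraphic decomposition.

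## 1. Introduction

For closed proper convex functions $f$ and $g$, the problem

$$\text{minimize } f(x)+g(z)\quad\text{subject to } Mx=z \tag{1}$$

can be solved by the ADMM recursions

$$\begin{aligned}
x^{k+1}&=\arg\min_x\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-z^k\|^2\}\\
z^{k+1}&=\arg\min_z\{g(z)-\langle p^k,z\rangle+\tfrac\lambda2\|Mx^{k+1}-z\|^2\}\\
p^{k+1}&=p^k+\lambda(Mx^{k+1}-z^{k+1}).
\end{aligned}\tag{2}$$

Eckstein [10] derived the alternating step method and the epigraphic projection method by converting monotropic and block-separable programs to the form (1). He stressed that the choice of conversion is the decisive step. He also reported that the alternating step method is very slow for linear costs, and left open how to tell when such methods perform well. It is natural to ask whether a better conversion, or a different splitting method, would remove the slowness.

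The local rate of a *given* conversion is understood: on polyhedral problems it is governed by an angle between subspaces [4, 7]. Metrics have been optimized for strongly convex problems [14], and coefficients within particular families of splittings [3]. General classes of splitting methods have been studied for their memory requirements [15, 17, 19]. Restarts give the optimal dependence on sharpness for linear programming [1], and first-order bounds in terms of the circuit imbalance of the matrix appear in [8]. The lower bounds in [1, 2] concern specially chosen instances, with restricted access to the matrix. Those proved here hold for every constraint matrix and allow unlimited linear algebra with it.

Section 2 contains the main result. It associates weights with any stable linear splitting method. On every regular polyhedral problem, the weighted angle then bounds from below the number of rounds that the method needs locally. The proof rotates the active subspaces and applies Bernstein's inequality. It is modelled on lower bounds for quantum query algorithms, where products of two reflections are known to be optimal [5, 18]. Its separation step resembles the necessity proof for scaled small-gain conditions [16].

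Section 3 attains the lower bound, up to a constant, by applying (2) to a conversion with one extra vector and a quadratic term. The added term is related to the saddle-flow regularization of [22].

Section 4 specializes the results to linear-cost monotropic programs. On $m\times m$ transportation problems, the optimal worst-case count is $\Theta(m^{3/2})$ rounds, against $\Theta(m^3)$ for conversions that add only constraints. Section 5 shows that epigraphic decomposition of $m$ coupling constraints costs a factor of order $\sqrt m$ on some instances, for every nonexpansive method in the class. Section 6 discusses the limits of the analysis.

## 2. A Lower Bound for Linear Splitting Methods

Let $X=X_1\times\dots\times X_n$ be a product of Euclidean spaces, and let $L\subseteq X$ be a subspace on which no block vanishes identically. We study

$$\text{minimize }\sum_{j=1}^n h_j(x_j)\quad\text{subject to } x\in L, \tag{3}$$

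with the $h_j$ closed proper convex. A right-hand side can be removed by translation. A *Kuhn-Tucker pair* is a pair $(x,t)\in L\times L^\perp$ with $t_j\in\partial h_j(x_j)$ for all $j$. For a subspace $S$, write $P_S$ for the orthogonal projection, $P_S^\perp=I-P_S$, $R_S=2P_S-I$, and $\delta_S$ for the indicator function. For a function $f$, write $R_f=2\operatorname{prox}_f-I$.

A *pattern* is a product $F=F_1\times\dots\times F_n$ of subspaces $F_j\subseteq X_j$. Suppose the $h_j$ are polyhedral and $(x^*,t^*)$ is a strictly complementary Kuhn-Tucker pair, that is, $t_j^*\in\operatorname{ri}\partial h_j(x_j^*)$. Then there is a pattern $F$ such that

$$\operatorname{prox}_{\gamma h_j}(x_j^*+\gamma t_j^*+e)=x_j^*+P_{F_j}e \tag{4}$$

for each $\gamma>0$ and all small $e$. The multiplier is unique exactly when $L+F=X$. We call $F$ *regular* if $L+F=X$ and $F\ne X$.

Given weights $w_j>0$, let $\|x\|_w^2=\sum_jw_j\|x_j\|^2$. For regular $F$, define

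$$\chi_F(w)=\max_{x\in L\setminus F}\frac{\operatorname{dist}_w(x,L\cap F)}{\|P_F^\perp x\|_w}\ \ge 1. \tag{5}$$

The change of variables $x_j\mapsto\sqrt{w_j}\,x_j$ preserves $F$ and makes all weights equal to 1. The following facts about two subspaces are standard.

**Lemma 1.** Let $F$ be regular, $\chi=\chi_F(1)$, and $U=R_LR_F$. Then $\operatorname{Fix}U=L\cap F$, and the minimum of $\|z-Uz\|$ over unit vectors $z\perp L\cap F$ is $2/\chi$. If $L\neq X$, then $\chi$ is also the maximum of $\|t\|/\|P_Ft\|$ over nonzero $t\in L^\perp$.

**Proof.** The map $P_F^\perp:L\to F^\perp$ is onto, and its least positive singular value is $1/\chi$. Its adjoint is $P_L$ restricted to $F^\perp$. Hence $\|P_L^\perp P_F^\perp\|^2=1-\chi^{-2}$, and transposing gives the last claim. For $z=x+t$ with $x\in L$ and $t\in L^\perp$,

$$\tfrac14\|z-Uz\|^2=\|P_Lz-P_Fz\|^2=\|P_F^\perp x\|^2+\|P_Ft\|^2 .$$

The other claims follow. ■

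We now define the class of methods. A *scheme with $T$ rounds* computes a map $z\mapsto E_hz$ on a Euclidean state space of dimension $s$, as follows.

- Each round makes any finite number of calls to maps $\operatorname{prox}_{\gamma h_j}$, with arbitrary fixed step sizes $\gamma$.
- The input of each call is a fixed linear function of $z$ and the outputs of earlier rounds.
- The result $E_hz$ is a fixed linear function of $z$ and all outputs.

The coefficients may depend on $L$ in any way, but not on $h$. One period of a periodic method is a scheme.

We also require *consistency*. There must be a linear map $V$ from $L\times L^\perp$ to the state space such that, if $z=V(x,t)$ and every call to $h_j$ is answered by $x_j$, then each such call has input $x_j+\gamma t_j$ and the result is $z$. Thus Kuhn-Tucker pairs give fixed points. We put $v(x)=V(x,0)$ and require $v$ to be injective.

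Let $E_F$ be the linear map obtained when $h_j=\delta_{F_j}$. By (4), near $z^*=V(x^*,t^*)$ we have exactly

$$E_h(z^*+z)=z^*+E_Fz .$$

The *halving time* $H_F$ is the least $k$ such that $E_F^k$ reduces the distance of every point to $\operatorname{Fix}E_F$ by at least half. Halving therefore takes $TH_F$ rounds. Let $r_F$ be the largest modulus of an eigenvalue of $E_F$ other than 1.

A scheme also applies to the $N$-fold *replication* of (3). There the subspace is $L^N$, block $j$ is $X_j^N$, and $h_j$ is any convex function on $X_j^N$. The linear maps act on each of the $N$ components separately, and squared norms are summed over components. A scheme is

- *$\mu$-stable* if $\|E_G^k\|\le\mu$ for all $k\geq1$, all $N$, and all patterns $G$ of the $N$-fold replication;
- *faithful* if, for each regular $F$, orthogonal projection onto $v(L)$ maps $\operatorname{Fix}E_F$ into $v(L\cap F)$.

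The usual proofs that a splitting method is nonexpansive do not depend on dimension, and so give 1-stability. Compositions and convex combinations of 1-stable schemes with a common norm and a common $V$ are 1-stable. This includes restarted averaging and anchoring with fixed coefficients. Faithfulness holds, in particular, if the only fixed points are those that $V$ assigns to Kuhn-Tucker pairs.

One further observation is needed. Let $G$ be a pattern of a replication. For each $j$, choose a plane in $X_j^N$ and an angle $\delta_j\in[0,\delta]$. For real $\phi$, let $G_j(\phi)$ be the image of $G_j$ under rotation of that plane by $\phi\delta_j$. The entries of $P_{G_j(\phi)}$ are finite sums of exponentials $e^{i\omega\phi}$ with $|\omega|\le2\delta$. The step sizes have no effect on projections, and each round multiplies by one projection. Hence

$$\text{the entries of }E_{G(\phi)}\text{ are finite sums of }e^{i\omega\phi}\text{ with }|\omega|\le2\delta T. \tag{6}$$

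Bernstein's inequality [6, Chapter 11] states that a finite exponential sum $\psi$ with real frequencies in $[-\Omega,\Omega]$ satisfies $\sup|\psi'|\le\Omega\sup|\psi|$ on the real line.

**Theorem 1.** Let a $\mu$-stable scheme with $T$ rounds and a number $\theta>1$ be given. There are weights $w>0$ such that, for all $x\in L$ and all patterns $F$,

$$\|x\|_w\le\|v(x)\|,\qquad \|(E_F-I)v(x)\|\le2\theta\mu T\,\|P_F^\perp x\|_w. \tag{7}$$

**Proof.** Take $x^1,\dots,x^p\in L$, patterns $F^1,\dots,F^p$, and $y^1,\dots,y^q\in L$ such that

$$\sum_a\|P_{F_j^a}^\perp x_j^a\|^2\le\sum_b\|y_j^b\|^2\qquad\text{for every }j. \tag{8}$$

We first show that

$$\sum_a\|(E_{F^a}-I)v(x^a)\|^2\le(2\mu T)^2\sum_b\|v(y^b)\|^2. \tag{9}$$

Work in the replication with $N=p+q$. Let $G_j=F_j^1\times\dots\times F_j^p\times X_j^q$, and define

$$\xi_j=(P_{F_j^1}^\perp x_j^1,\dots,P_{F_j^p}^\perp x_j^p,0,\dots,0)\in G_j^\perp,\qquad
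\zeta_j=(0,\dots,0,y_j^1,\dots,y_j^q)\in G_j .$$

By (8), $\|\xi_j\|\le\|\zeta_j\|$. For $\epsilon>0$, put

$$\bar x=(\epsilon x^1,\dots,\epsilon x^p,y^1,\dots,y^q)\in L^N .$$

Block $j$ of $\bar x$ is the sum of $\zeta_j+\epsilon\xi_j$ and a vector of $G_j$ orthogonal to both $\zeta_j$ and $\xi_j$. Rotate the plane of $\zeta_j$ and $\xi_j$ by

$$\delta_j=\arctan(\epsilon\|\xi_j\|/\|\zeta_j\|)\le\epsilon,$$

taking $\delta_j=0$ if $\xi_j=0$. Then $\bar x\in G(1)$. So $(\bar x,0)$ is a Kuhn-Tucker pair for the functions $\delta_{G_j(1)}$, and $E_{G(1)}v(\bar x)=v(\bar x)$.

Stability gives $\|E_{G(\phi)}\|\le\mu$ for all real $\phi$. Apply (6) and Bernstein's inequality to $\langle u,E_{G(\phi)}u'\rangle$ for unit vectors $u,u'$. This yields $\|E_{G(1)}-E_{G(0)}\|\le2\epsilon\mu T$, and hence

$$\|(E_{G(0)}-I)v(\bar x)\|\le2\epsilon\mu T\|v(\bar x)\| .$$

The map $E_{G(0)}$ acts as $E_{F^a}$ on component $a$. Therefore

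$$\epsilon^2\sum_a\|(E_{F^a}-I)v(x^a)\|^2\le(2\epsilon\mu T)^2\Big(\epsilon^2\sum_a\|v(x^a)\|^2+\sum_b\|v(y^b)\|^2\Big).$$

Dividing by $\epsilon^2$ and letting $\epsilon\to0$ proves (9).

Now let $C\subseteq\mathbb R^{n+1}$ be the convex cone generated by the vectors

$$\Big(\big(\|P_{F_j}^\perp x_j\|^2\big)_j,\ -\frac{\|(E_F-I)v(x)\|^2}{(2\mu T)^2}\Big)
\quad\text{and}\quad
\Big(\big(-\|y_j\|^2\big)_j,\ \|v(y)\|^2\Big),$$

where $x,y\in L$ and $F$ is any pattern. Nonnegative coefficients can be absorbed into $x$ and $y$. Since (8) implies (9), the cone $C$ misses the open negative orthant. Hence some nonzero $(w,w_0)\ge0$ has nonnegative inner product with every element of $C$.

The generators of the second kind give $\sum_jw_j\|y_j\|^2\le w_0\|v(y)\|^2$ on $L$. No block vanishes on $L$, so $w_0>0$, and we may take $w_0=1$. The two kinds of generators now give (7) with $\theta=1$ and $w\ge0$.

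Finally, choose $c>0$ with $c\|x\|^2\le\|v(x)\|^2$ on $L$. Replacing each $w_j$ by $\theta^{-2}w_j+(1-\theta^{-2})c$ makes the weights positive and gives (7). ■

The weights in Theorem 1 do not depend on $F$. The bounds that follow therefore hold for all problems at once, and not only for a worst one.

**Theorem 2.** Let $\theta>1$.

(a) For every faithful $\mu$-stable scheme there are weights $w$ such that, for all regular $F$,

$$TH_F\ge\frac{\chi_F(w)}{4\theta\mu^2}.$$

(b) Let $E=(1-\frac\rho2)I+\frac\rho2U$ be faithful, where $0<\rho<2$. Suppose $U$ is a scheme with $T$ rounds and $U_G$ is orthogonal for all patterns $G$ of all replications. Then there are weights $w$ such that, for all regular $F$,

$$1-r_F^2\le\frac{\rho(2-\rho)\theta^2T^2}{\chi_F(w)^2}.$$

(c) For every family of 1-stable schemes with a common norm and a common $V$, there are weights $\bar w$ with the following property. For each regular $F$, there is a starting point from which any sequence of steps from the family, however adaptively chosen, needs at least $\chi_F(\bar w)/(4\sqrt n)$ rounds to halve the distance to $v(L\cap F)$.

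**Proof.** (a) Take $w$ from Theorem 1. Let $x$ attain the maximum in (5), and put $z=v(x)$. By faithfulness and the first inequality in (7),

$$\operatorname{dist}(z,\operatorname{Fix}E_F)\ge\operatorname{dist}(z,v(L\cap F))\ge\chi_F(w)\|P_F^\perp x\|_w>0. \tag{10}$$

By the second inequality in (7),

$$\|E_F^kz-z\|\le k\mu\|(E_F-I)z\|\le2\theta\mu^2kT\|P_F^\perp x\|_w .$$

To halve its distance, the point must move by at least half the left side of (10). This proves (a).

(b) Apply Theorem 1 to $U$ with $\mu=1$, and choose $x$ and $z$ as before. Then (10) holds, while $\|(U_F-I)z\|\le2\theta T\|P_F^\perp x\|_w$. So the orthogonal map $U_F$ has an eigenvalue $e^{2i\varphi}\ne1$ with $|\sin\varphi|\le\theta T/\chi_F(w)$. The corresponding eigenvalue of $E_F$ has squared modulus $1-\rho(2-\rho)\sin^2\varphi$.

(c) Let $\ell_j$ be the maximum of $\|x_j\|^2/\|v(x)\|^2$ over nonzero $x\in L$, and put $\bar w_j=1/(n\ell_j)$. Then $\|x\|_{\bar w}\le\|v(x)\|$. Any $w$ satisfying (7) has $w\le n\bar w$. Letting $\theta\to1$, each member of the family with $T$ rounds thus satisfies

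$$\|(E_F-I)v(x)\|\le2\sqrt n\,T\|P_F^\perp x\|_{\bar w}.$$

Start from $z^0=v(x)$, where $x$ attains $\chi_F(\bar w)$. A step $z^{k+1}=E_Fz^k$ satisfies

$$\|z^{k+1}-z^0\|\le\|z^k-z^0\|+\|(E_F-I)z^0\| .$$

Sum these inequalities and use the second inequality in (10), with $\bar w$ in place of $w$. ■

## 3. An Optimal Conversion

When $M$ has full column rank, it can be absorbed into one of the functions in (1), and $\lambda$ into the inner product. After naming the two functions suitably, (2) and its relaxations become the Douglas-Rachford iteration

$$E=(1-\tfrac\rho2)I+\tfrac\rho2R_gR_f,\qquad0<\rho<2, \tag{11}$$

with $\rho=1$ for (2) itself [11, 13].

By a *conversion* of (3) we mean a Euclidean space $Y$ and functions

$$f(y)=f_0(y)+\sum_{l\in J_f}\alpha_lh_{j(l)}(Q_ly),\qquad
g(y)=g_0(y)+\sum_{l\in J_g}\alpha_lh_{j(l)}(Q_ly),$$

subject to the following conditions.

1. Each of $f_0$ and $g_0$ is a positive semidefinite quadratic form plus the indicator of a subspace.
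2. All copies of a given $h_j$ lie in the same sum. Their coefficients $\alpha_l$ are positive and add up to 1.
3. Each $Q_lQ_l^\top$ equals $\kappa_lI$ for some $\kappa_l>0$. Within each sum the row spaces of the $Q_l$ are mutually orthogonal, and $f_0$ (respectively $g_0$) is invariant under translation along them.
4. For each $y\in\operatorname{dom}f_0\cap\operatorname{dom}g_0$ there is $x\in L$ with $Q_ly=x_{j(l)}$ for all $l$. Every $x\in L$ arises in this way from a zero of $f_0+g_0$.

Condition 3 makes the subproblems decompose into calls to $\operatorname{prox}_{\alpha_l\kappa_lh_{j(l)}}$. Condition 4 makes the converted problem equivalent to (3). A conversion is *one-sided* if $J_f$ or $J_g$ is empty, and *constraint-only* if $f_0$ and $g_0$ are indicators. The alternating step and epigraphic conversions of [10] are both constraint-only, and the first is one-sided.

**Lemma 2.** For any conversion, (11) is a faithful 1-stable scheme with $T\le2$, and with $T=1$ if the conversion is one-sided. If the conversion is constraint-only, Theorem 2(b) applies.

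**Proof.** The count of rounds is clear. In every replication $R_gR_f$ is nonexpansive. In the constraint-only case it is, for each pattern, a product of two orthogonal reflections.

Let $y(x)$ be the least-norm zero of $f_0+g_0$ corresponding to $x\in L$. This is linear and injective in $x$. For $t\in L^\perp$, the vector $\sum_l\alpha_lQ_l^\top t_{j(l)}$ is orthogonal to $\operatorname{dom}f_0\cap\operatorname{dom}g_0$. So we may choose $p(t)$, $p_f\perp\operatorname{dom}f_0$ and $p_g\perp\operatorname{dom}g_0$, linearly in $t$, with

$$p(t)=p_f+\sum_{l\in J_f}Q_l^\top\tau_l,\qquad-p(t)=p_g+\sum_{l\in J_g}Q_l^\top\tau_l, \tag{12}$$

where $\tau_l=\alpha_lt_{j(l)}$. Put $V(x,t)=y(x)+p(t)$. If calls are answered by the $x_j$, then $R_f$ sends this point to $y(x)-p(t)$, and $R_g$ sends it back. Call $l$ has input $x_{j(l)}+\alpha_l\kappa_lt_{j(l)}$. This proves consistency, with $v(x)=y(x)$.

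Now let $h_j=\delta_{F_j}$ with $F$ regular. A fixed point has the form $y+p$, where $y$ minimizes $f+g$ and $p\in\partial f(y)\cap-\partial g(y)$. Then $f(y)=g(y)=0$. So $y$ is the sum of $v(x)$, for some $x\in L\cap F$, and a vector orthogonal to $v(L)$.

Moreover, $p$ has the representations (12) with some $\tau_l\in F_{j(l)}^\perp$. Let $t_j$ be the sum of the $\tau_l$ with $j(l)=j$. Pairing the two equations with $v(x')$ for $x'\in L$ and adding shows that $t\in L^\perp\cap F^\perp=\{0\}$. By condition 2, the first equation then gives $\langle p,v(x')\rangle=0$. Thus the scheme is faithful. ■

Fix weights $w$, and change variables so that they equal 1. Write $h(x)=\sum_jh_j(x_j)$. The conversion $f=h$, $g=\delta_L$ gives Spingarn's method of partial inverses [21], with weights. By Lemma 1, its local rate satisfies

$$1-r_F^2=\rho(2-\rho)/\chi_F(w)^2. \tag{13}$$

Compare this with Theorem 2(b). Every one-sided constraint-only conversion is matched or beaten by one weighted partial inverse method, on all regular patterns simultaneously, up to a factor arbitrarily close to 1.

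There remains a gap between $\chi^2$ in (13) and $\chi$ in Theorem 2(a). It can be closed by a conversion with a quadratic term. Let $0<\eta\le\frac12$ and $\beta=\eta/(1-\eta)$. Define the *damped conversion* on $X\times X$ by

$$\begin{aligned}
f(x,y)&=h(x)+\delta_L(y),\\
g(x,y)&=\delta_L(x+y)+\frac\beta4\|P_L(x-y)\|^2+\frac1{4\beta}\|P_L^\perp(x-y)\|^2 .
\end{aligned}\tag{14}$$

The sum $f+g$ is finite only if $x,y\in L$, and its minimum over $y$ is then $h(x)$.

The reflection $R_g$ has eigenvalue $1$ on pairs $(u,u)$ with $u\in L$, and $1-2\eta$ on pairs $(u,-u)$ with $u\in L$. For $u\in L^\perp$ the eigenvalues are the negatives of these. Also $R_f(z,a)=(R_hz,R_La)$. With $U=R_LR_h$, it follows that

$$R_gR_f(z,a)=\big((1-\eta)Uz+\eta a,\ \eta Uz+(1-\eta)a\big). \tag{15}$$

The fixed points are the pairs $(z,z)$ with $z\in\operatorname{Fix}U$. An iteration needs one round of calls and one projection onto $L$.

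**Theorem 3.** Let $E$ be (11) with $\rho=1$ for the conversion (14), and suppose $U$ has a fixed point.

(a) Let $\sigma\ge\eta$, and put

$$\Phi(Z)=\operatorname{dist}(Z,\operatorname{Fix}E)^2+\sigma^{-2}\|Z-EZ\|^2 .$$

If $Z=(z,a)$ satisfies $\|z-Uz\|\ge2\sigma\operatorname{dist}(z,\operatorname{Fix}U)$, then $\Phi(EZ)\le(1-\eta/53)\Phi(Z)$.

(b) If $\eta=1/(2\hat\chi)$, then $H_F\le320\hat\chi$ for every regular $F$ with $\chi_F(w)\le\hat\chi$.

**Proof.** (a) Write $\Delta=(\Delta_z,\Delta_a)=Z-EZ$, $e=Uz-a$, and $r=(z-Uz)/2$. By (15),

$$\Delta_z=r+\tfrac\eta2e,\qquad\Delta_a=-\tfrac\eta2e,\qquad e=z-a-2r. \tag{16}$$

For any vectors $p,q$,

$$\|(1-\eta)p+\eta q\|^2+\|\eta p+(1-\eta)q\|^2=\|p\|^2+\|q\|^2-2\eta(1-\eta)\|p-q\|^2 .$$

Since $U$ is nonexpansive and $\eta\le\frac12$, any two states therefore satisfy

$$\|EZ-EZ'\|^2\le\|Z-Z'\|^2-\|\Delta-\Delta'\|^2-\tfrac\eta2\|e-e'\|^2 .$$

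Use this first with $Z'$ the fixed point nearest to $Z$, and then with $Z'=EZ$. Mark quantities evaluated at $EZ$ by a superscript $+$. We obtain

$$\Gamma:=\Phi(Z)-\Phi(EZ)\ge\tfrac\eta2\|e\|^2+\sigma^{-2}\big(\tfrac\eta2\|e-e^+\|^2+\|\Delta-\Delta^+\|^2\big). \tag{17}$$

From (16), $r=\Delta_z+\Delta_a$ and $\Delta_z=\Delta_a+(e-e^+)+2(r-r^+)$. Thus

$$\|\Delta_z\|\le\tfrac\eta2\|e\|+\|e-e^+\|+2\sqrt2\,\|\Delta-\Delta^+\| .$$

The Cauchy-Schwarz inequality and (17) give

$$\|\Delta_z\|^2\le\Big(\frac\eta2+\frac{2\sigma^2}\eta+8\sigma^2\Big)\Gamma\le\frac{13\sigma^2}{2\eta}\Gamma,
\qquad\|\Delta_a\|^2\le\frac\eta2\Gamma\le\frac{\sigma^2}{2\eta}\Gamma .$$

Hence $\sigma^{-2}\|\Delta\|^2\le7\Gamma/\eta$.

Let $z^*$ be the point of $\operatorname{Fix}U$ nearest to $z$. Then

$$\|z-z^*\|^2\le\sigma^{-2}\|r\|^2\le14\Gamma/\eta,\qquad\|a-z^*\|\le\|z-z^*\|+\|e\|,\qquad\|e\|^2\le2\Gamma/\eta .$$

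So $\operatorname{dist}(Z,\operatorname{Fix}E)^2\le3\|z-z^*\|^2+2\|e\|^2\le46\Gamma/\eta$. Altogether $\Phi(Z)\le53\Gamma/\eta$, as required.

(b) Here $U=R_LR_F$ is orthogonal. The eigenspaces of $U+U^\top$ are mutually orthogonal and invariant under $U$, so each can be treated separately. On $\operatorname{Fix}U$, the iteration preserves $z+a$ and multiplies $z-a$ by $1-\eta$.

On any other eigenspace, $\|z-Uz\|=2\sigma\|z\|$ for a constant $\sigma$, and $\sigma\ge1/\hat\chi\geq\eta$ by Lemma 1. By (16), $\|\Delta\|\le\sigma\|z\|+\eta\|e\|/\sqrt2\le2\sigma\|Z\|$. Hence $\|Z\|^2\le\Phi(Z)\le5\|Z\|^2$. The argument of (a), restricted to this eigenspace, gives

$$\|E^kZ\|^2\le5(1-\eta/53)^k\|Z\|^2 .$$

The factor is at most $\frac14$ once $k\ge318\hat\chi$. ■

Theorems 2 and 3 combine into the comparison announced in the abstract.

**Corollary 1.** For every faithful $\mu$-stable scheme with $T$ rounds there are weights $w$ with the following property. For each regular $F$, ADMM on the damped conversion with weights $w$ and $\eta=1/(2\chi_F(w))$ halves the local error in at most $1600\mu^2TH_F$ rounds, where $H_F$ is the halving time of the given scheme.

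**Proof.** Use Theorem 2(a) with $\theta=5/4$, and Theorem 3(b). ■

## 4. Monotropic Programming

Now let the blocks be scalar and $L=\ker A$, with $0<\dim L<n$. A linear program with constraints $Ax=b$, $x\ge0$ becomes an instance of (3) after translation. At a primal and dual nondegenerate solution with basis $B$, the pattern is the coordinate subspace $\mathbb R^B$. We write $\chi_B$, $E_B$, $H_B$ and $r_B$ accordingly. Every basis occurs: take a positive basic solution, zero costs on $B$, and unit costs elsewhere.

If $A$ has full row rank, Lemma 1 gives $\chi_B(1)=\|A_B^{-1}A\|$. Hence

$$\bar\chi^*=\inf_{w>0}\max_B\chi_B(w)$$

is the optimally scaled condition number studied for interior point methods in [9]. That paper also computes, in polynomial time, weights with $\max_B\chi_B(w)\le n(\bar\chi^*)^3$.

**Theorem 4.** For every such matrix $A$, the following hold.

(a) Every faithful $\mu$-stable scheme has a basis with $TH_B\ge\bar\chi^*/(4\mu^2)$.

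(b) For each $\hat\chi>\bar\chi^*$, one damped conversion has $H_B\le320\hat\chi$ for all bases.

(c) Every constraint-only conversion has a basis with $1-r_B^2\le T^2/(\bar\chi^*)^2$, where $T\le2$. Weighted partial inverse methods approach this bound with $T=1$.

**Proof.** There are finitely many bases, so we may let $\theta\to1$ in Theorem 2. With Lemma 2, this gives (a) and the bound in (c). Theorem 3 and (13) give the rest. ■

A somewhat weaker bound requires no norm and no stability constant. It assumes only that the method does not diverge on the replicated subspace problems.

**Theorem 5.** Consider a scheme with $T$ rounds and state dimension $s$. Suppose its iterates are bounded, from every starting point, for every pattern of every replication with $N\le n+1$. Then for some basis $B$, the spectral radius of $E_B$ is at least

$$1-\frac{16\,s^2(n+1)^2\,T}{\bar\chi^*}.$$

When the fixed point is unique, this spectral radius is the asymptotic rate on the linear program.

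**Proof.** We may assume $\bar\chi^*>1$. Fix $1<\chi<\bar\chi^*$. For a basis $B$ and a unit vector $x\in L$, define $c(B,x)\in\mathbb R^n$ by

$$c_j=x_j^2\quad(j\in B),\qquad c_j=(1-\chi^2)x_j^2\quad(j\notin B).$$

For every $w>0$, one of these vectors has $\langle w,c\rangle\ge0$. Their convex hull is compact, so by the minimax theorem it contains a nonnegative vector. By Carathéodory's theorem, this vector is a combination of $N\le n+1$ of them.

Absorbing the coefficients gives bases $B^1,\dots,B^N$ and a nonzero $\bar x\in L^N$ with

$$\|P_{G_j}^\perp\bar x_j\|\le\|\bar x_j\|/\chi\qquad\text{for all }j,$$

where $G$ is the product of the patterns $\mathbb R^{B^a}$. Rotate each $G_j$ toward $\bar x_j$, by an angle of at most $\delta=\arcsin(1/\chi)$, so that $\bar x\in G(1)$. Then $E_{G(1)}$ has the eigenvalue 1, while $E_{G(0)}$ is the direct sum of the $E_{B^a}$. Let $r$ be the spectral radius of $E_{G(0)}$. We may assume $r<1$.

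Put $S=sN$ and $K=\lceil4S/(1-r)\rceil\le5S/(1-r)$. Define

$$q(u)=1+2\sum_{k=1}^{K-1}(1-k/K)u^k,\qquad\psi(\phi)=\operatorname{trace}q(E_{G(\phi)}).$$

On the unit circle, $\operatorname{Re}q$ is the Fejér kernel. Hence $0\le\operatorname{Re}q\le K$ on the unit disc, and $q(1)=K$. By hypothesis, all eigenvalues of $E_{G(\phi)}$ lie in that disc. It follows that

$$0\le\psi\le SK,\qquad\psi(1)\ge K,\qquad\psi(0)\le\frac{2S}{1-r}\le\frac K2 .$$

By (6), the frequencies of $\psi$ are at most $2\delta TK$ in absolute value. Bernstein's inequality for $\psi-SK/2$ gives $K/2\le\delta TSK^2$. Therefore

$$1-r\le10\,\delta TS^2\le16\,TS^2/\chi .$$

Let $\chi$ increase to $\bar\chi^*$. ■

For example, let $k$ be a positive integer and

$$A=\begin{bmatrix}1&0&1&k\\0&1&1&k+1\end{bmatrix}.$$

The vectors $(1,1,-1,0)$ and $(1,0,-k-1,1)$ lie in $L$. They give $\chi_{\{1,2\}}(w)^2\ge w_1/w_3$ and $\chi_{\{3,4\}}(w)^2\ge(k+1)^2w_3/w_1$. Hence $\bar\chi^*\ge\sqrt{k+1}$. Any scheme covered by Theorem 5 that has unique fixed points, and whose $s$ and $T$ are polynomial in $\log k$, is therefore exponentially slow in the encoding length on some linear program with four variables.

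Consider next the transportation problem with $m\ge2$ sources and $m$ sinks. Its bases are the spanning trees of $K_{m,m}$. Let $a(B)$ be the least positive Laplacian eigenvalue of the tree $B$.

The local rate of the alternating step method of [10], with $\rho=1$, can be computed directly. The nonbasic errors vanish after one step. The remaining errors obey

$$x_B^+=x_B-\frac1{2m}A_B^\top A_Bx_B+\frac1{2\lambda}A_B^\top\pi,\qquad
\pi^+=\pi-\frac\lambda mA_Bx_B^+ .$$

A singular value $\varsigma$ of $A_B$ contributes a $2\times2$ block with determinant $1-\varsigma^2/(2m)$ and trace twice that number. So, for every $\lambda$,

$$\frac1{1-r_B^2}=\frac{2m}{a(B)}. \tag{18}$$

**Theorem 6.** For the transportation problem, $\bar\chi^*=\Theta(m^{3/2})$. Moreover, let $B$ be a random tree whose distribution is invariant under permutations of the sources and of the sinks. Then every faithful $\mu$-stable scheme satisfies

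$$\mathbb E\log(TH_B)\ge\tfrac12\,\mathbb E\log\frac m{a(B)}-\log(4\mu^2).$$

Every one-sided constraint-only conversion, with any $\rho\in(0,2)$, satisfies

$$\mathbb E\log\frac1{1-r_B^2}\ge\mathbb E\log\frac m{a(B)}.$$

**Proof.** The nonzero Laplacian eigenvalues of $K_{m,m}$ are $m$ and $2m$. The dual formula in Lemma 1, with $t=A^\top\pi$, therefore gives

$$m/a(B)\le\chi_B(1)^2\le2m/a(B).$$

Let $\Pi_B$ be the projection onto $L$ along $\mathbb R^B$, and let $W=\operatorname{diag}(w)$. Then $\chi_B(w)=\|W^{1/2}\Pi_BW^{-1/2}\|$. The logarithm of this norm is convex in $\log w$, by the three-lines theorem (see [20]).

The permutations preserve $L$ and act transitively on the arcs. Averaging $\log w$ over them gives a constant vector. Thus the average of $\log\chi_{B'}(w)$ over the orbit of $B$ is at least $\log\chi_B(1)$. The two inequalities now follow from Theorem 2, letting $\theta\to1$.

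The same averaging shows that $\bar\chi^*=\max_B\chi_B(1)$. The least value of $a(B)$ is $2-2\cos(\pi/(2m))$, attained by a Hamiltonian path [12]. ■

In view of (18), the alternating step method is already within a factor of 2 of the best one-sided constraint-only conversion, in geometric mean, for every such distribution. Its slowness on these problems cannot be cured by rearranging the linear constraints. Damping takes the square root of the iteration count, and no faithful nonexpansive scheme improves on that by more than a constant factor.

## 5. Block-Separable Problems: the Cost of Epigraphic Decomposition

We now turn to

$$\text{minimize }\sum_{j=1}^dh_{0j}(x_j)\quad\text{subject to }\sum_{j=1}^dh_{ij}(x_j)\le0,\quad i=1,\dots,m, \tag{19}$$

where $d\ge2$. Introduce allocations $u_{ij}\ge h_{ij}(x_j)$ with $\sum_ju_{ij}=0$. There are two ways to obtain an instance of (3).

In the *horizontal* form, block $j$ consists of $(x_j,u_{1j},\dots,u_{mj})$ and carries all the functions with index $j$. The partial inverse method for this form is Spingarn's decomposition method [21].

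In the *vertical* form, block $(0,j)$ is a copy of $x_j$ and carries $h_{0j}$. Block $(i,j)$ consists of another copy of $x_j$ together with $u_{ij}$, and carries the indicator of $\operatorname{epi}h_{ij}$. The subspace requires the copies to agree and the allocations to sum to zero. The epigraphic projection method of [10] is a constraint-only conversion of this form, with $T=2$.

Corollary 1 applies to the vertical form. For regular polyhedral instances, it reduces the design of a method based on epigraphic projections to choosing one weight per function and one damping parameter. The projection onto $L$ then consists of weighted averages. No such choice removes the dependence on $m$.

**Theorem 7.** There are $md$ linear instances of (19), with scalar $x_j$ and regular patterns in both forms, such that the following hold.

(a) Every faithful $\mu$-stable scheme for the vertical form has $TH_F\ge\sqrt{m(d-1)}/(4\mu^2)$ on one of them.

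(b) Every constraint-only conversion of the vertical form has $1-r_F^2\le4/(m(d-1))$ on one of them.

(c) On all of them, Spingarn's method has $1-r_F^2=1/(2d)$, and a damped conversion of the horizontal form has $H_F\le320\sqrt{2d}$.

**Proof.** For each pair $(p,q)\in\{1,\dots,m\}\times\{1,\dots,d\}$, define an instance by

$$h_{0q}(x)=-x,\qquad h_{pq}(x)=x,\qquad h_{0j}=\delta_{\{0\}}\ \text{ and }\ h_{pj}=0\quad(j\ne q),$$

and $h_{ij}=-1$ for $i\ge1$, $i\ne p$. The point $x=0$, $u=0$ is optimal. Constraint $p$ has multiplier 1, the other multipliers are 0, and strict complementarity holds in both forms.

In the vertical form, the pattern is

$$F_{0q}=\mathbb R,\qquad F_{pq}=\mathbb R(1,1),\qquad F_{0j}=\{0\},\quad F_{pj}=\mathbb R(1,0)\quad(j\ne q),$$

with $F_{ij}=\mathbb R^2$ otherwise. A vector in $L^\perp\cap F^\perp$ has $(p,q)$ block $(\pi,-\pi)$ for some $\pi$. Its components on the other copies of $x_q$ vanish, which forces $\pi=0$, and then the whole vector is zero. So $F$ is regular. Every point of $L\cap F$ has $x_q=0$.

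Given weights, let

$$C_j=\sum_{i=1}^mw_{ij},\qquad S_{pq}=\sum_{j\ne q}1/w_{pj}.$$

Consider the point of $L$ with $x_q=u_{pq}=1$, with $u_{pj}=-1/(w_{pj}S_{pq})$ for $j\ne q$, and with all other variables zero. Its squared weighted distance to $F$ is $1/S_{pq}$. Its squared weighted distance to $L\cap F$ is at least $C_q$. Hence $\chi_F(w)^2\ge C_qS_{pq}$.

Choose $q$ to maximize $C_q$. Since $\sum_i1/w_{ij}\ge m^2/C_j\ge m^2/C_q$, some $p$ has $S_{pq}\ge m(d-1)/C_q$. For this instance, $\chi_F(w)^2\ge m(d-1)$. Parts (a) and (b) follow from Theorem 2 and Lemma 2, letting $\theta\to1$.

In the horizontal form, a vector $t\in L^\perp$ has zero $x$-components and has $u_{ij}$-component $\pi_i$ for all $j$. Then

$$\|t\|^2=d\sum_i\pi_i^2,\qquad\|P_Ft\|^2=\tfrac12\pi_p^2+d\sum_{i\ne p}\pi_i^2 .$$

So $F$ is regular, and $\chi_F(1)^2=2d$ by Lemma 1. Part (c) follows from (13) with $\rho=1$ and from Theorem 3(b). ■

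## 6. Conclusion

Near a regular solution of a polyhedral problem, the choice of conversion reduces, up to a constant factor, to choosing block weights and one damping parameter. With those choices, ADMM is as fast as any faithful nonexpansive linear splitting method. For linear costs, the remaining obstacle is the condition number $\bar\chi^*$ of the constraint matrix. Smooth, strongly convex costs face no such obstacle, since a rate depending only on their curvature ratio is available for every $L$ [14]. This is consistent with the contrast between linear and quadratic costs reported in [10].

The lower bounds are local and count parallel rounds, so a sequential sweep over $n$ blocks counts as $n$ rounds. Theorem 2(c) allows adaptive choices within a fixed norm. Methods that change the norm or extrapolate in response to the data, such as interior point methods and Anderson acceleration, are not covered.

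The replications cannot simply be dropped from the stability hypothesis. For scalar blocks, the difference between a perturbed and an unperturbed call to $h_j$ locally multiplies the perturbation by 0 or 1, according to the pattern. In $n$ further rounds, a scheme can thus form the indicator of each basis $B$ and apply $(P_L-P_{\mathbb R^B})^{-1}$ to the residual $P_Lz-\operatorname{prox}_hz$. The resulting scheme makes exponentially many calls, has $E_B=0$ for every basis, and has $E_F=I$ for every other scalar pattern. Whether convergence on all scalar *convex* problems forces a bound like Theorem 5 is not settled here.
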